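\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}

\newtheorem{definition}{Definition}[section]
\newtheorem{thm}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{prop}[definition]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\im}{im}

\title{Exact pattern preservation in dissipative optimal control problems with singular steady states of arbitrary intrinsic order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

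\begin{abstract}
We study smooth autonomous optimal control problems whose dynamics and cost are affine in a control taken from a compact convex set. We assume dissipativity, with a coercive storage function and a detectability condition, at a steady state with interior control and controllable linearization. We also assume that this steady state has intrinsic orders $q_1,\dots,q_m$, one for each input, and satisfies the strengthened Kelley condition. We prove that optimal controls, on long and on infinite horizons, are then \emph{exactly singular} outside two transients whose duration does not depend on the horizon. Up to the final transient, finite-horizon optimal controls \emph{coincide} with infinite-horizon ones, for all admissible terminal costs, if and only if $q_1+\dots+q_m$ equals the dimension of the state. The results cover all controllable and observable linear systems with quadratic output cost and no loss of rank on the imaginary axis. A polynomial example shows that the singular arc may never appear if the order is not intrinsic.
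\end{abstract}

\section{Introduction}

When the dynamics and the running cost are affine in a bounded control, Pontryagin's principle distinguishes two kinds of arcs. Where the switching functions do not all vanish, the control lies on the boundary of the control set. On \emph{singular} arcs they vanish identically, and the control may be interior. The succession of these arcs is the \emph{pattern} of an optimal control. One would like to know how it behaves as the horizon $T$ grows.

Della Rossa and Freddi~\cite{DF} formalized this question, and Della Rossa, Freddi and Alves Lima~\cite{DFA} connected it with dissipativity. The latter show that, for a class of costs with an integrable lower bound, a coercive storage function makes weak$^\star$ limits of finite-horizon optimal controls optimal on the infinite horizon. A pattern already known on finite horizons then passes to the limit. The pattern itself has to be found by hand, and weak$^\star$ convergence cannot reveal it, since bang-bang controls may converge to a singular one. Yet in the scalar discounted problem of~\cite[Example 4.2]{DFA} much more is true: the finite-horizon optimal control is singular on $(\ln\frac32,T-\ln 2)$, and it is \emph{equal} to the infinite-horizon one up to time $T-\ln2$. This raises two questions. When do optimal controls become exactly singular after a transient of fixed duration? When does a finite horizon give the infinite-horizon control exactly?

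Turnpike theory derives from dissipativity, or from hyperbolicity, that optimal trajectories stay \emph{close} to a steady state, see~\cite{Willems,FKJB,TZ,ATZ} and the survey~\cite{TZs}. Exact statements are known in particular settings. These include most rapid approach paths in one dimension~\cite{SS}, nonsmooth tracking costs~\cite{GSZ}, and the sufficient conditions of~\cite{FB} for exact turnpikes in singular problems. The second question asks for a \emph{forecast horizon}, in the terminology of~\cite{BS}.

Geometric control theory organizes the first question by the \emph{order} of the singular arc~\cite{KKM,Goh,Lewis}. For one input and order one, see~\cite{WJ} for linear regulators and~\cite{PS} for the stability of bang--singular--bang extremals. At order two the singular arc is entered through infinitely many switchings~\cite{Fuller}, and Zelikin and Borisov~\cite{ZB} constructed the entering extremals for nonlinear systems with one input. At higher orders, arrival in finite time is known for model problems with a scaling symmetry~\cite{ZB,Lok}. We do not know of a result for nonlinear systems with several inputs of arbitrary, unequal orders.

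In this paper we answer both questions for steady states of any intrinsic order that satisfy the strengthened Kelley condition, under dissipativity, detectability and controllability assumptions (Theorem~\ref{thm:main}). Every optimal control consists of a transient, one smooth singular arc and, if $T<\infty$, a second transient. Finite horizons are exact if and only if the orders add up to the dimension of the state. The underlying local result needs neither a steady state nor dissipativity: a singular arc of this type, with controllable linearization, is present in all nearby optimal trajectories (Theorem~\ref{thm:persist}). Such an arc therefore passes from the infinite horizon back to long finite horizons, which is the direction opposite to that of~\cite{DF,DFA}.

The proof does not follow individual switchings. An iterated Goh--Kelley transformation~\cite{Goh,KKM} gives an energy inequality for the distance to the singular manifold, and we show that the energy is exhausted in finite time. This idea comes from the energy method for free boundaries~\cite{ADS}, in particular from Bernis' theorems on compactly supported solutions of higher-order equations~\cite{Bernis}. The iteration is Widman's hole filling~\cite{Widman}. With unequal orders there is no common scaling of the cost. We deal with this by observing each input on its own time scale, determined by the total energy.

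Section~\ref{sec:prelim} introduces the problems and the notion of order. Section~\ref{sec:main} states and proves the main results. Section~\ref{sec:ex} contains examples, a counterexample and the application to linear regulators. Section~\ref{sec:concl} concludes.\\
\textbf{Notation:} $|\cdot|$ is the Euclidean norm, and $|J|$ is the length of an interval $J$. Smooth means $C^\infty$. A function is \emph{coercive} if its sublevel sets are bounded. Controls that agree almost everywhere are identified. If $T=\infty$, then $[\tau,T-\tau]$ means $[\tau,\infty)$. Outside Subsection~\ref{sec:lq}, $c$ and $C$ are positive constants that may change from line to line.

\section{Preliminaries: dissipative problems and singular extremals}\label{sec:prelim}

\subsection{Control problems with increasing horizon}

Let $U\subset\R^m$ be compact and convex. We consider the state equation and running cost
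\begin{equation}\label{eq:sys}
x'=f(x,u):=a(x)+b(x)u,\quad u\in U,\qquad \ell(x,u):=\ell_0(x)+\sum_{i=1}^m u_i\ell_i(x),
\end{equation}
with $a,b,\ell_0,\dots,\ell_m$ smooth on $\R^n$. A \emph{trajectory} is a measurable control together with a corresponding solution. It is \emph{minimal} if, on each compact subinterval, it minimizes $\int\ell$ among trajectories with the same end states.

\begin{assumption}[Dissipative steady state]\label{as:diss}
There is $(\bar x,\bar u)$ with $f(\bar x,\bar u)=0$ and $\bar u\in\inte U$ such that, after normalizing $\ell(\bar x,\bar u)=0$:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item the pair $(\partial_xf(\bar x,\bar u),b(\bar x))$ is controllable;
\item $\ell$ is bounded below on $\R^n\times U$, and there is a continuous coercive \emph{storage function} $S\ge0$ such that, along every trajectory and for $s\le t$,
\[
D(s,t):=\int_s^t\ell(x,u)\,dr+S(x(s))-S(x(t))\ge0;
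\]
\item for every $\eps>0$ there are $\varrho,\vartheta>0$ such that $D(t-\varrho,t+\varrho)\le\vartheta$ implies $|x(t)-\bar x|\le\eps$.
\end{enumerate}
\end{assumption}

We call $D$ the \emph{dissipation}. The detectability condition (c) follows from the usual strict dissipativity inequality $D\ge\int\omega(|x-\bar x|)$, with $\omega$ of class $\mathcal K$, because velocities are locally bounded. The cost may change sign.

By (a) and the implicit function theorem, we have the following \emph{local controllability}. Every $x_*$ near $\bar x$ can be reached from $\bar x$, and steered to $\bar x$, in unit time by a trajectory with
\begin{equation}\label{eq:lc}
|x(t)-\bar x|+|u(t)-\bar u|\le C|x_*-\bar x|.
\end{equation}
Let $\cN$ be the set of states that can be steered to $\bar x$ in finite time. By~\eqref{eq:lc} and continuous dependence, $\cN$ is open, and the time and cost of this transfer can be bounded uniformly on its compact subsets.

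For $M>0$, let $\cG_M$ be the set of lower semicontinuous terminal costs $g:\R^n\to[0,\infty]$ with $g(\bar x)\le M$. It contains the free end point problem $g=0$. Given $x(0)=x_0\in\cN$, we minimize
\[
J_T^g(u):=\int_0^T\ell(x,u)\,dt+g(x(T)),\qquad J_\infty(u):=\lim_{T\to\infty}\int_0^T\ell(x,u)\,dt,
\]
and denote the infima by $V_T^g(x_0)$ and $V_\infty(x_0)$. The limit exists for every trajectory on $[0,\infty)$. It is $+\infty$ if $D(0,\infty)=\infty$. Otherwise $x(t)\to\bar x$ by (c), and $J_\infty=D(0,\infty)+S(\bar x)-S(x_0)$.

\begin{definition}[Exact pattern preservation]\label{def:exact}
The problem is \emph{exactly pattern preserving} if for every compact $K\subset\cN$ and every $M>0$ there is $\tau>0$ with the following property. For all $x_0\in K$, $g\in\cG_M$ and $T\ge2\tau$, the optimal controls for $J_T^g$ and those for $J_\infty$ have the same nonempty set of restrictions to $[0,T-\tau]$.
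\end{definition}

\subsection{Singular extremals and their order}

Write $H(x,p,u):=p\cdot f(x,u)+\ell(x,u)=H_0(x,p)+\sum_iu_iH_i(x,p)$. By Pontryagin's principle (see~\cite[Chapter 22]{Clarke}), a minimal trajectory on a compact interval has a \emph{multiplier}. This is a pair $(p^0,p(\cdot))$, nonzero at every time, with $p^0\ge0$ constant, such that almost everywhere
\[
p'=-\partial_x(p\cdot f+p^0\ell)(x,u),\qquad u(t)\ \text{minimizes}\ (p(t)\cdot f+p^0\ell)(x(t),\cdot)\ \text{over } U.
\]
A triple $(x,p,u)$ satisfying~\eqref{eq:sys} and these conditions with $p^0=1$ is an \emph{extremal}. It is \emph{singular} on an interval if $H_1=\dots=H_m=0$ there.

We use the Poisson bracket $\{F,G\}:=\partial_pF\cdot\partial_xG-\partial_xF\cdot\partial_pG$. A smooth feedback $u=\alpha(x)+\beta(x)w$, with $\beta(x)$ invertible, gives $H=G_0+\sum_iw_iG_i$. Given positive integers $\bq=(q_1,\dots,q_m)$, set
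\[
G_{iq_i}:=G_i,\qquad G_{i,k-1}:=\{G_{ik},G_0\}\quad(2\le k\le q_i),\qquad |\bq|:=\sum_iq_i,\qquad q:=\max_iq_i.
\]
These functions are affine in $p$, so each $X_{ik}:=\partial_pG_{ik}$ is a vector field on the state space.

\begin{definition}[Intrinsic order]\label{def:order}
The problem has \emph{intrinsic order} $\bq$ at $\hat x$ if, for some feedback defined near $\hat x$, the brackets $\{G_{ik},G_{jl}\}$ vanish for all $x$ near $\hat x$ and all $p$, and the $|\bq|$ vectors $X_{ik}(\hat x)$ are independent. The associated \emph{Kelley matrix} is
\[
R_{ij}:=\{G_{i1},\{G_{j1},G_0\}\}.
\]
A singular extremal is \emph{strict} if its control is continuous with values in $\inte U$, and at each of its points the problem has an intrinsic order whose Kelley matrix is positive definite at that point.
\end{definition}

\begin{remark}
For $m=1$ and $u=w$, the Jacobi identity shows that the commutation relations amount to saying that $u$ is absent from the first $2q-1$ derivatives of $H_1$. This is the classical notion of intrinsic order~\cite{Lewis}. Then $R>0$ is the strengthened Kelley, or generalized Legendre--Clebsch, condition $(-1)^q\partial_u\frac{d^{2q}}{dt^{2q}}H_1>0$.
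\end{remark}

By dissipativity, $(\bar x,\bar u)$ minimizes $\ell$ among steady states. By controllability, $f$ is a submersion there. The Lagrange multiplier $\bar p$ of this static problem gives a constant singular extremal $(\bar x,\bar p,\bar u)$.

\begin{assumption}[Strengthened Kelley condition]\label{as:kelley}
The problem has an intrinsic order $\bq$ at $\bar x$ for which $R(\bar x,\bar p)$ is positive definite.
\end{assumption}

\section{Dissipativity and exact patterns}\label{sec:main}

\begin{thm}[Exact pattern on long and infinite horizons]\label{thm:main}
Under Assumptions~\ref{as:diss} and~\ref{as:kelley} there are a smooth manifold $\Sigma\subset\R^{2n}$ through $(\bar x,\bar p)$, of dimension $2(n-|\bq|)$, and a smooth map $u_s:\Sigma\to\inte U$ with the following properties. For every compact $K\subset\cN$ and $M>0$ there is $\tau>0$ such that, for $x_0\in K$ and terminal costs in $\cG_M$:
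\begin{enumerate}[leftmargin=*]
\item For every $T\in[2\tau,\infty]$ optimal controls exist. On $[\tau,T-\tau]$, every optimal trajectory lifts to a singular extremal with $(x,p)\in\Sigma$ and $u=u_s(x,p)$.
\item Every sequence of optimal controls from $x_0$ with horizons $T_k\to\infty$ has a subsequence that converges to an optimal control for $J_\infty$. The convergence is weak$^\star$ on $[0,\tau]$, and uniform with all derivatives on compact subsets of $[\tau,\infty)$.
\item If $|\bq|=n$, the problem is exactly pattern preserving. Optimal trajectories rest at $(\bar x,\bar u)$ on $[\tau,T-\tau]$, and $V_T^g(x_0)=V_\infty(x_0)+V_\tau^g(\bar x)$ for $T\ge2\tau$.
\item If $|\bq|<n$, it is not exactly pattern preserving. From the initial state $\bar x$ the only optimal control for $J_\infty$ is $\bar u$. For all $T\ge1$ and $t_0\in(0,T)$ there is $g\in\cG_M$ such that no optimal control for $J_T^g$ from $\bar x$ equals $\bar u$ on $[0,t_0]$.
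\end{enumerate}
\end{thm}

The next statement uses neither assumption. The linearization along a trajectory is called \emph{controllable} if $r=0$ is the only solution of $r'=-\partial_xf(x,u)^\top r$ with $b(x)^\top r\equiv0$.

\begin{thm}[Persistence of singular arcs]\label{thm:persist}
Let $(\hat x,\hat p,\hat u)$ be a strict singular extremal on $[t_0,t_1]$ with controllable linearization. Let $(u_k,x_k)$ be minimal trajectories with $x_k\to\hat x$ uniformly on $[t_0,t_1]$. Then there are $\sigma_k\to0$ such that, for large $k$, the trajectory $(u_k,x_k)$ lifts on $[t_0+\sigma_k,t_1-\sigma_k]$ to a singular extremal with smooth control in $\inte U$. Moreover, $u_k\to\hat u$ with all derivatives on compact subsets of $(t_0,t_1)$.
\end{thm}

\begin{remark}[On the hypotheses]
We do not assume that optimal controls are unique, that the storage function is differentiable, or that the singular flow is hyperbolic. Nothing is assumed about the transients, which may contain infinitely many switchings. Assumption~\ref{as:kelley} is automatic in the situations of Example~\ref{ex:one} and Proposition~\ref{prop:lq}. Example~\ref{ex:counter} shows that it cannot be replaced by a condition on the linear-quadratic approximation that holds whenever it does.
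\end{remark}

The proof has three parts: a normal form, an extinction lemma, and a localization argument based on dissipativity.

\subsection{A normal form near a singular extremal}\label{sec:nf}

\begin{lemma}\label{lem:nf}
Let the problem have intrinsic order $\bq$ at $\hat x$, and let $\hat p\in\R^n$. There are coordinates $(z,\xi)\in\R^{n-|\bq|}\times\R^{|\bq|}$ centered at $\hat x$ and smooth functions $\Gamma,h,\psi,L$ such that, with $v_i:=\xi_{i1}$ and $\xi_{i,q_i+1}:=w_i$, trajectories near $\hat x$ satisfy
\begin{equation}\label{eq:nf}
z'=h(z,v),\qquad \xi_{ik}'=\xi_{i,k+1}+\psi_{ik}(z,v)\quad(1\le k\le q_i),\qquad \ell=L(z,v)+\frac{d\Gamma}{dt}.
\end{equation}
Let $(\eta,\pi)$ be the components of the covector $p+d\Gamma$. Then $\eta=0$ at $(\hat x,\hat p)$ and $G_i=\varphi_i:=\pi_{iq_i}$. With $\cH:=L+\eta\cdot h+\pi\cdot\psi$ we have $R=\partial_v^2\cH$, and extremals satisfy
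\begin{equation}\label{eq:adj}
\eta'=-\partial_z\cH+O(|\varphi|),\qquad \pi_{i1}'=-\partial_{v_i}\cH+O(|\varphi|),\qquad \pi_{ik}'=-\pi_{i,k-1}+O(|\varphi|)\quad(k\ge2).
\end{equation}
\end{lemma}

\begin{proof}
Write $G_{ik}=p\cdot X_{ik}+\gamma_{ik}(x)$. The commutation relations say that $[X_{ik},X_{jl}]=0$ and $X_{ik}\gamma_{jl}=X_{jl}\gamma_{ik}$. Hence there is a coordinate box in which $X_{ik}=\partial/\partial\xi_{ik}$, and a function $\Gamma$ with $\gamma_{ik}=\partial\Gamma/\partial\xi_{ik}$. Adding a linear function of $z$ to $\Gamma$ gives $\eta=0$ at $(\hat x,\hat p)$.

The variables $(z,\xi,\eta,\pi)$ are canonical and $G_{ik}=\pi_{ik}$. So the recursion defining $G_{ik}$ reads $\partial G_0/\partial\xi_{ik}=\pi_{i,k-1}$ for $k\ge2$. As $G_0$ is affine in the momenta,
\[
H=\sum_i\sum_{k=2}^{q_i}\pi_{i,k-1}\xi_{ik}+L(z,v)+\eta\cdot h(z,v)+\pi\cdot\psi(z,v)+\varphi\cdot w,\qquad w=\beta(x)^{-1}(u-\alpha(x)),
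\]
for some $L,h,\psi$. Comparison with $H=p\cdot f+\ell$ gives~\eqref{eq:nf}, and $R=\partial_v^2G_0=\partial_v^2\cH$. Hamilton's equations give~\eqref{eq:adj}. The error terms come from $\varphi\cdot\partial_xw$, and they are uniform because $U$ is compact.
\end{proof}

Now let $(\hat x,\hat p)$ be a point of a strict singular extremal. Along it $\varphi\equiv0$, so~\eqref{eq:adj} gives successively $\pi\equiv0$ and $\partial_v\cH\equiv0$. Since $R>0$, the equation $\partial_v\cH(z,v,\eta,0)=0$ has a unique local solution $v=v^*(z,\eta)$, and $v^*$ is smooth. Let $Y$ be the vector field $(h,-\partial_z\cH)$, evaluated at $v=v^*$ and $\pi=0$, on the space of $(z,\eta)$. Define
\[
\Xi_{i1}:=v_i^*,\qquad \Xi_{i,k+1}:=Y\Xi_{ik}-\psi_{ik}(z,v^*)\quad(1\le k\le q_i),\qquad w_i^s:=\Xi_{i,q_i+1},
\]
and
\[
\delta_{ik}:=\xi_{ik}-\Xi_{ik}(z,\eta),\qquad y_i:=\delta_{i1},\qquad \Sigma:=\{\delta=0,\ \pi=0\},\qquad u_s:=\alpha+\beta w^s .
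\]
The vector $\delta$ contains the components with $k\le q_i$. We also write $\delta_{i,q_i+1}=w_i-w_i^s$. The manifold $\Sigma$ is parametrized by $(z,\eta)$, so its dimension is $2(n-|\bq|)$.

Along any extremal in a small ball $\cO$ around $(\hat x,\hat p)$ we have $(z,\eta)'=Y+O(|y|+|\pi|)$. Therefore
\begin{equation}\label{eq:dev}
\delta_{ik}'=\delta_{i,k+1}+O(|y|+|\pi|),\qquad \pi_{i1}'=-(\tilde R(t)y)_i+O(|\pi|),\qquad \pi_{ik}'=-\pi_{i,k-1}+O(|\varphi|)\quad(k\ge2).
\end{equation}
Here $\tilde R(t)$ is the mean of $\partial_v^2\cH(z,\cdot,\eta,0)$ over the segment from $v^*$ to $v$, so $\tilde R(t)\ge cI$. By~\eqref{eq:dev}, an extremal in $\cO$ is singular on an interval if and only if it lies in $\Sigma$ there. In that case $u=u_s$ and $(z,\eta)'=Y(z,\eta)$.

In particular $(\hat x,\hat p)\in\Sigma$ and $u_s(\hat x,\hat p)\in\inte U$. After shrinking $\cO$, there is $r>0$ such that $\alpha+\beta\tilde w\in U$ on $\cO$ whenever $|\tilde w-w^s|\le r$. The minimum condition then gives
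\begin{equation}\label{eq:min}
\varphi\cdot(w-w^s)\le-r|\varphi|.
\end{equation}
When we differentiate $\pi\cdot\delta$ using~\eqref{eq:dev}, the products $\pi_{ik}\delta_{i,k+1}$ with $k<q_i$ cancel, and
\[
(\pi\cdot\delta)'=\varphi\cdot(w-w^s)-y\cdot\tilde Ry+O\big(|\pi||y|+|\pi|^2+|\varphi||\delta|\big).
\]
Since $|\delta|$ is small on $\cO$, \eqref{eq:min} and Young's inequality yield
\begin{equation}\label{eq:energy}
(\pi\cdot\delta)'\le-c\,(|\varphi|+|y|^2)+C|\pi|^2.
\end{equation}

\subsection{Arrival at the singular manifold in finite time}

It is essential that $\varphi$ enters~\eqref{eq:energy} with the first power.

\begin{lemma}[Extinction]\label{lem:ext}
Given $\bq$ and $\Lambda\ge1$, there are $\eps_0,C>0$ with the following property. Let $\delta,\pi:I=[t_0,t_1]\to\R^{|\bq|}$ be absolutely continuous, with $\eps:=\max_I(|\delta|+|\pi|)\le\eps_0$. Put $y_i=\delta_{i1}$, $\varphi_i=\pi_{iq_i}$, $W=\pi\cdot\delta$ and $e=|\varphi|+|y|^2+|\pi|^2$. Suppose that, almost everywhere,
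\begin{align}
&|\delta_{ik}'-\delta_{i,k+1}|\le\Lambda(|y|+|\pi|)\quad(k<q_i),\qquad |\delta_{iq_i}'|\le\Lambda,\label{eq:ha}\\
&|\pi_{ik}'+\pi_{i,k-1}|\le\Lambda|\varphi|\quad(k>1),\qquad |\pi_{i1}'|\le\Lambda(|y|+|\pi|),\label{eq:hb}\\
&W'\le-e/\Lambda+\Lambda|\pi|^2.\label{eq:hc}
\end{align}
Then $\delta=\pi=0$ on $[t_0+C\eps^{1/(2q)},\,t_1-C\eps^{1/(2q)}]$. Moreover, $\delta=\pi=0$ between any two distinct zeros of $\pi$.
\end{lemma}

\begin{proof}
We may assume $\eps>0$. If $e=0$ on an interval, then $\delta=\pi=0$ there by~\eqref{eq:ha}.

\emph{Step 1: one time scale for each input.} Let $J\subset I$ be an interval with $0<|J|\le1$ and $E:=\int_Je\le|J|^{2q+1}$. We claim that
\begin{equation}\label{eq:obs}
\max_J|W|\le CE,\qquad \max_J|\pi|^2\le C|J|E.
\end{equation}
This is clear if $E=0$. Otherwise fix $t\in J$ and $i$, and let $\lambda_i:=E^{1/(2q_i+1)}$. Since $E\le1$, we have $\lambda_i\le|J|$. Choose an interval $J_i\subset J$ of length $\lambda_i$ that contains $t$. The mean of $e$ over $J_i$ is at most $\lambda_i^{2q_i}$. So the mean of $|\varphi|$ is at most $\lambda_i^{2q_i}$, and that of $|y|+|\pi|$ is at most $2\lambda_i^{q_i}$.

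Apply the interpolation inequality~\eqref{eq:chain} of the Appendix on $J_i$, first to $(\delta_{i1},\dots,\delta_{iq_i})$ and then to $(\pi_{iq_i},-\pi_{i,q_i-1},\dots,\pm\pi_{i1})$. By~\eqref{eq:ha} and~\eqref{eq:hb},
\[
|\delta_{ik}(t)|\le C\lambda_i^{q_i+1-k},\qquad |\pi_{ik}(t)|\le C\lambda_i^{q_i+k}.
\]
Thus $|\pi_{ik}\delta_{ik}|\le C\lambda_i^{2q_i+1}=CE$ and $|\pi_{ik}|^2\le C\lambda_iE$. This proves~\eqref{eq:obs}.

\emph{Step 2: the energy is bounded by boundary terms.} Let $\lambda:=(3\eps)^{1/(2q)}$. As $e\le3\eps$, Step~1 applies to every interval of length $\lambda$. An interval $[s,t]\subset I$ with $t-s\ge\lambda$ is a union of such intervals, with almost every point covered at most twice. Hence
\begin{equation}\label{eq:absorb}
\int_s^t|\pi|^2\le C\lambda^2\int_s^te.
\end{equation}
If $\eps_0$ is small, we can absorb this term when we integrate~\eqref{eq:hc}, and obtain
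\begin{equation}\label{eq:cacc}
\int_s^te\le2\Lambda\,\big(W(s)-W(t)\big).
\end{equation}
If $t-s<\lambda$ but $\pi(s)=0$, then~\eqref{eq:absorb} follows from $|\pi'|\le C(|y|+|\pi|)$ and Gronwall's lemma. So~\eqref{eq:cacc} holds in that case too, which proves the last assertion.

\emph{Step 3: iteration.} The first assertion is empty, for $C$ large, unless $|I|$ exceeds a large multiple of $\lambda$. So we assume that it does. By~\eqref{eq:cacc}, $E_0:=\int_Ie\le C\eps^2$, and we may suppose $E_0>0$. Let $C_1$ be $2\Lambda$ times the constant in~\eqref{eq:obs}, and put
\[
\theta:=\frac{C_1}{1+C_1},\qquad \sigma_j:=(\theta^jE_0)^{1/(2q+1)}.
\]
Then $\sum_j\sigma_j\le C\eps^{2/(2q+1)}\le C\eps^{1/(2q)}$. Let $I_0:=I$, and obtain $I_{j+1}$ from $I_j$ by removing an interval of length $\sigma_j$ at each end. Every $I_j$ has length at least $\lambda$. Set $E_j:=\int_{I_j}e$.

Suppose that $E_j\le\theta^jE_0$. Then Step~1 applies to the two removed intervals, and bounds $|W|$ at the end points of $I_{j+1}$. By~\eqref{eq:cacc},
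\[
E_{j+1}\le C_1(E_j-E_{j+1}),\qquad\text{that is,}\qquad E_{j+1}\le\theta E_j.
\]
By induction $E_j\to0$, so $e=0$ on $\bigcap_jI_j$.
\end{proof}

\begin{prop}\label{prop:local}
Every point of a strict singular extremal is the center of a ball $\cO$ with the following properties. Let $(x,p,u)$ be any extremal on $[t_0,t_1]$ with $(x,p)\in\cO$.
\begin{enumerate}[leftmargin=*]
\item If $(x,p)$ stays within distance $d$ of $\Sigma$, it lies in $\Sigma$ on $[t_0+Cd^{1/(2q)},\,t_1-Cd^{1/(2q)}]$. The constant $C$ does not depend on the extremal or on the interval.
\item The set $Z$ of times at which $(x,p)\in\Sigma$ is empty, a point, or an interval.
\item If $m=1$, then outside $Z$ the control is bang-bang with isolated switchings. If $q=1$, there are at most three arcs, in the order bang, singular, bang. If $q$ is even, switchings accumulate at each end point of $Z$ in $(t_0,t_1)$.
\end{enumerate}
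\end{prop}

\begin{proof}
By~\eqref{eq:dev} and~\eqref{eq:energy}, the inequalities of Lemma~\ref{lem:ext} hold with one $\Lambda$ for all extremals in $\cO$. Shrink $\cO$ so that $|\delta|+|\pi|\le\eps_0$ on it. Since $|\delta|+|\pi|\le Cd$, items 1 and 2 follow. If $m=q=1$, then $\pi=\varphi$. So the zero set of $\varphi$ is connected, and there are at most three arcs.

Let $m=1$ and $(\zeta_1,\dots,\zeta_{2q+1}):=(\pi_{1q},\dots,\pi_{11},\delta_{11},\dots,\delta_{1q},w-w^s)$. By~\eqref{eq:dev},
\[
\zeta_k'=c_k\zeta_{k+1}+O(|\zeta_1|+\dots+|\zeta_k|),\qquad 1\le k\le 2q,
\]
where $c_k$ equals $-1$ for $k<q$, $-\tilde R(t)$ for $k=q$, and $1$ for $k>q$. Suppose that $\zeta_1,\dots,\zeta_{j-1}$ vanish at $t_*$, and that $\zeta_j$ has constant sign and is bounded away from zero on one side of $t_*$. Then, on that side and near $t_*$, each $\zeta_k$ with $k<j$ has the sign and order of magnitude of $c_k\cdots c_{j-1}\zeta_j\,(t-t_*)^{j-k}$. This follows by descending induction: if it holds for $k+1$, Gronwall's lemma gives $|\zeta_1|+\dots+|\zeta_k|=O(|t-t_*|^{j-k})$, and we integrate the equation for $\zeta_k$.

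At a time outside $Z$, some $\zeta_j$ with $j\le2q$ is nonzero. So the zeros of $\varphi=\zeta_1$ outside $Z$ are isolated. Finally, suppose that $\varphi$ does not change sign just outside an end point of $Z$. By~\eqref{eq:min} we can take $j=2q+1$, and $\varphi$ has the sign of $(-1)^q(w-w^s)$. For even $q$ this contradicts~\eqref{eq:min}.
\end{proof}

The last parity argument is the classical one of~\cite{KKM}. To apply the proposition to minimal trajectories, we need to locate their costates.

\begin{lemma}\label{lem:costate}
In the setting of Theorem~\ref{thm:persist}, let $(p_k^0,p_k)$ be any multipliers of $(u_k,x_k)$. Then $p_k^0>0$ for large $k$, and $p_k/p_k^0\to\hat p$ uniformly.
\end{lemma}

\begin{proof}
Every weak$^\star$ limit $u$ of $(u_k)$ satisfies $\hat x'=f(\hat x,u)$. By Definition~\ref{def:order}, $b(\hat x(t))$ has rank $m$. Hence $u_k\to\hat u$ weakly$^\star$.

Normalize $p_k^0+|p_k(t_0)|=1$. Every subsequence of the multipliers has a further subsequence that converges uniformly, to some $(p^0,p)\ne0$. The adjoint equation and the integrated minimum condition are affine in the control, so they pass to the limit. Thus $(p^0,p)$ is a multiplier of $(\hat u,\hat x)$. Since $\hat u$ is interior, $\partial_u(p\cdot f+p^0\ell)\equiv0$. Therefore $r=p-p^0\hat p$ solves $r'=-\partial_xf^\top r$ and $b^\top r\equiv0$. By controllability $p=p^0\hat p$, and so $p^0>0$.
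\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:persist}]
By Lemma~\ref{lem:costate}, the trajectories lift to extremals that converge uniformly to $(\hat x,\hat p)$. Cover $[t_0,t_1]$ by the relative interiors of finitely many compact intervals, on each of which $(\hat x,\hat p)$ stays in one ball of Proposition~\ref{prop:local}. Apply item~1 of that proposition on each interval, with $d\to0$. On $\Sigma$ the extremals solve the smooth equation $(z,\eta)'=Y$, and $u_k=u_s$. This gives the convergence of all derivatives.
\end{proof}

\subsection{Dissipativity and localization}

The next lemma is a standard turnpike argument, see~\cite{FKJB,TZs}.

\begin{lemma}\label{lem:turnpike}
Under Assumption~\ref{as:diss}, for all $M',\eps>0$ there is $\tau_0$ such that every minimal trajectory on $[0,T]$, $T\le\infty$, with $D(0,T)\le M'$ satisfies $|x-\bar x|\le\eps$ on $[\tau_0,T-\tau_0]$.
\end{lemma}

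\begin{proof}
It suffices to treat $T<\infty$. Let $(\varrho,\vartheta)$ correspond to $\eps$ in Assumption~\ref{as:diss}(c). By~\eqref{eq:lc} and the continuity of $S$, there is $\eps_1>0$ such that any two points within $\eps_1$ of $\bar x$ can be joined, in any time at least $2$, with dissipation at most $\vartheta$. One goes to $\bar x$, rests there, and leaves.

Let $(\varrho_1,\vartheta_1)$ correspond to $\eps_1$. Take an integer $N>M'/\vartheta_1$, put $\tau_0:=2N\varrho_1+\varrho+1$, and let $T\ge2\tau_0$. Among $N$ consecutive intervals of length $2\varrho_1$, one has dissipation at most $\vartheta_1$. So there are times $s_1\le2N\varrho_1$ and $s_2\ge T-2N\varrho_1$ at which $|x-\bar x|\le\eps_1$. By minimality $D(s_1,s_2)\le\vartheta$, and (c) concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\cO$, $\Sigma$ and $u_s$ be those associated with $(\bar x,\bar p)$.

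\emph{Item 1.} Steering $x_0$ to $\bar x$ and resting there bounds $V_T^g(x_0)$ and $V_\infty(x_0)$ from above. The bound is uniform in $x_0\in K$, $g\in\cG_M$ and $T\ge T_K$, for some $T_K$. Since $S,g\ge0$, optimal trajectories satisfy $D(0,T)\le M'$ for a uniform $M'$. They are also minimal. For every trajectory,
\begin{equation}\label{eq:bound}
S(x(t))\le S(x_0)+\int_0^t\ell\le S(x_0)+\int_0^s\ell+Cs,\qquad 0\le t\le s,
\end{equation}
because $\ell$ is bounded below. As in~\cite{DFA}, coercivity of $S$ then bounds minimizing sequences when $T<\infty$. Along a subsequence the controls converge weakly$^\star$, the states converge uniformly, and the integral costs converge. So optimal controls exist for $T<\infty$. Existence for $T=\infty$ follows from the proof of item~2.

Choose $\eps>0$ such that the closed ball of radius $2\eps$ around $(\bar x,\bar p)$ lies in $\cO$, and $C(2\eps)^{1/(2q)}\le1$ in Proposition~\ref{prop:local}. Apply Lemma~\ref{lem:costate} to the constant extremal. It gives $\eps'\in(0,\eps]$ such that, for a minimal trajectory on a unit interval with $|x-\bar x|\le\eps'$, every multiplier has $p^0>0$ and $|p/p^0-\bar p|\le\eps$. Take $\tau_0$ from Lemma~\ref{lem:turnpike} for $M'$ and $\eps'$, and set $\tau:=\max\{\tau_0+1,T_K\}$.

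For $T<\infty$, take a multiplier of an optimal trajectory on $[\tau_0,T-\tau_0]$. Its restriction to each unit subinterval is again a multiplier. So the trajectory lifts to an extremal within $2\eps$ of $(\bar x,\bar p)$. By Proposition~\ref{prop:local}, this extremal lies in $\Sigma$ on $[\tau,T-\tau]$. For $T=\infty$, argue on $[\tau_0,T']$ and let $T'\to\infty$ along a sequence for which the costates at time $\tau$ converge.

\emph{Item 2.} Let $(u_k,x_k)$ be the optimal trajectories. Both $D(0,\tau)$ and $x_k(\tau)$ are bounded, hence so is $\int_0^\tau\ell$. By~\eqref{eq:bound} and item~1, the $x_k$ are uniformly bounded on $[0,T_k-\tau]$. Pass to a subsequence for which the controls converge weakly$^\star$, the states converge locally uniformly, and the costates at time $\tau$ converge. After time $\tau$ the extremals follow the smooth field $Y$, which gives the stated convergence. The limit $(u,x)$ has $D(0,\infty)\le M'$, so $x(t)\to\bar x$.

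Let $(\tilde u,\tilde x)$ start at $x_0$ and have $J_\infty(\tilde u)<\infty$, so that $\tilde x(t)\to\bar x$. For $t$ large and then $k$ large, join $\tilde x(t)$ to $x_k(t+2)$ through $\bar x$ using~\eqref{eq:lc}. Minimality of $x_k$ gives, as $k\to\infty$,
\[
\int_0^{t+2}\ell(x,u)\le\int_0^t\ell(\tilde x,\tilde u)+C\big(|\tilde x(t)-\bar x|+|x(t+2)-\bar x|\big).
\]
Letting $t\to\infty$ gives $J_\infty(u)\le J_\infty(\tilde u)$.

\emph{Item 3.} If $|\bq|=n$, then $\Sigma=\{(\bar x,\bar p)\}$. So all optimal trajectories, for $J_T^g$ and for $J_\infty$, rest at $(\bar x,\bar u)$ on $[\tau,T-\tau]$. Their restrictions to $[0,T-\tau]$ minimize the cost of going from $x_0$ to $\bar x$ in time $T-\tau$. Conversely, any minimizer of this problem can replace the initial part of an optimal trajectory of either kind. The two sets of restrictions therefore coincide. The cost of this initial part is $V_\infty(x_0)$, and the remaining finite-horizon cost is $V_\tau^g(\bar x)$.

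\emph{Item 4.} From $\bar x$ we have $J_\infty=D(0,\infty)$, so optimal trajectories have no dissipation. Extend one to negative times by rest. Then (c) gives $x\equiv\bar x$, and $u\equiv\bar u$ because $b(\bar x)$ has rank $m$.

Use the coordinates of Lemma~\ref{lem:nf} at $(\bar x,\bar p)$. Since the extremal is constant, \eqref{eq:nf} and~\eqref{eq:adj} show that $h$, $L$ and $\nabla L$ vanish at the origin. Also $\partial_v^2L(0)=R>0$. Near the origin, therefore,
\begin{equation}\label{eq:L}
|h|\le C(|z|+|v|),\qquad c|v|^2-C|z|^2\le L\le C(|v|^2+|z|^2).
\end{equation}
As $|\bq|<n$, there is a point $x_\eps$ with $|z|=\eps$ and $\xi=0$. Let $g_\eps\in\cG_M$ equal $0$ at $x_\eps$, $M$ at $\bar x$, and $+\infty$ elsewhere. Resting until $T-1$ and then using~\eqref{eq:lc} gives a trajectory to $x_\eps$ with
\begin{equation}\label{eq:comp}
\int_0^T\ell=O(\eps),\qquad \int_0^TL\le C\eps^2.
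\end{equation}
Ending at $\bar x$ costs at least $M$. So, for small $\eps$, optimal trajectories end at $x_\eps$, and their dissipation tends to zero with $\eps$. Extend them to $\R$ by rest before time $0$, and by a return to $\bar x$ followed by rest after time $T$. By (c) they converge uniformly to $\bar x$. By Lemma~\ref{lem:costate} and Proposition~\ref{prop:local}, their lifts lie in $\Sigma$ on $[\sigma_\eps,T-\sigma_\eps]$, with $0<\sigma_\eps\to0$.

Suppose that, along a sequence $\eps\to0$, some optimal control equals $\bar u$ on $[0,t_0]$. There $x=\bar x$, and $p=\bar p$ by controllability. The point $(\bar x,\bar p)$ is an equilibrium of the smooth field $Y$, so $x=\bar x$ until time $T-\sigma_\eps$. By~\eqref{eq:L} and Gronwall's lemma, $\eps^2\le\max|z|^2\le C\sigma_\eps\int_0^T|v|^2$. Hence
\[
\int_0^TL\ge(c-C\sigma_\eps^2)\int_0^T|v|^2\ge c\,\eps^2/\sigma_\eps .
\]
The difference $\int\ell-\int L$ depends only on the end states. So for small $\eps$ the trajectory in~\eqref{eq:comp} is strictly better, a contradiction.
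\end{proof}

\section{Examples and Applications}\label{sec:ex}

We verify Assumption~\ref{as:kelley} for two nonlinear classes, show what can happen without it, and then treat linear regulators.

\begin{example}[\emph{Quadratic dissipation}]\label{ex:one}
Let Assumption~\ref{as:diss} hold, with $D\ge c\int|x-\bar x|^2$ along trajectories near $\bar x$. Suppose that $b(\bar x)$ has rank $m$ and that $\{H_i,H_j\}=0$ near $\bar x$ for $i,j\ge1$. Both conditions are automatic for $m=1$. We claim that Assumption~\ref{as:kelley} holds with $\bq=(1,\dots,1)$.

Only $R>0$ needs proof. In Lemma~\ref{lem:nf} we have $\xi=v$ and, as above, $h$, $L$ and $\nabla L$ vanish at the origin. Fix a unit vector $\nu$, a function $\chi\in C_c^\infty(0,1)$ with $\int\chi^2=1$, and $\sigma\in(0,1)$. For small $\eps$, the path $v(t)=\eps\chi(t/\sigma)\nu$ on $[0,\sigma]$ comes from a trajectory starting at $\bar x$, with $z=O(\eps\sigma)$. Close it to a loop using~\eqref{eq:lc}. On a loop $D=\int L$, so
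\[
c\,\eps^2\sigma\le\tfrac12\eps^2\sigma\,\nu\cdot R\nu+O(\eps^2\sigma^2+\eps^3).
\]
Let $\eps\to0$ and then $\sigma\to0$ to get $R>0$.

Thus, with one input and quadratic dissipation, the pattern near the steady state is bang--singular--bang in every dimension. Exact pattern preservation holds only for $n=1$.\hfill$\triangle$
\end{example}

\begin{example}[\emph{Fully actuated mechanical systems}]
Consider $\theta''=F(\theta,\theta')+N(\theta)u$, with $\theta\in\R^m$ and $N$ invertible. Let $\ell=L(\theta)$ have a nondegenerate minimum at the steady position. The feedback $w=F+Nu$ gives~\eqref{eq:nf} with $\bq=(2,\dots,2)$, and $R$ is the Hessian of $L$. Since $|\bq|=2m=n$, the problem is exactly pattern preserving whenever Assumption~\ref{as:diss} holds. Optimal trajectories come to rest in finite time, although the cost is smooth.\hfill$\triangle$
\end{example}

\begin{example}[\emph{A dissipative problem with no singular arc}]\label{ex:counter}
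Consider
\[
z'=-z+x_1,\quad x_1'=x_2,\quad x_2'=u,\quad |u|\le1,\qquad \ell=x_1^2+z^4+z^2x_1u.
\]
The system is controllable, and $\frac12(x_1^2+z^4)\le\ell\le\frac32(x_1^2+z^4)$. It is detectable from $x_1$, so Step~1 in the proof of Proposition~\ref{prop:lq} gives a coercive storage function with $D\ge\frac14\int(x_1^2+z^4)$. If this integral is small on $[t-1,t+1]$, then $x_1,x_2$ are small there because $|x_1''|\le1$, and then so is $z$. Hence Assumption~\ref{as:diss} holds at the origin.

Without the quartic term $z^2x_1u$, Assumption~\ref{as:kelley} would hold with $q=2$. This term does not change the linear-quadratic approximation. Nevertheless, we show that \emph{for small $\eps>0$, no optimal control for $J_\infty$ from $(\eps,0,0)$ stays in a compact subset of $(-1,1)$ on any time interval.}

\emph{Step 1: $z$ never vanishes.} Along an optimal trajectory let $V(t):=\int_t^\infty\ell$ and $\rho:=|x_1|^{1/2}+|x_2|$. The control $u=0$ gives $V(0)\le\eps^4/4$. By scaling and compactness, $\int_t^{t+\rho(t)}x_1^2\ge c\rho(t)^5$. Thus
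\[
\rho(t)^5\le C\big(V(t)-V(t+\rho(t))\big)\le C\eps^4 .
\]
We can steer $(x_1,x_2)$ to zero in time $C\rho$ with $|x_1|\le C\rho^2$, and then use $u=0$. This shows $V\le C(\rho^5+z^4)$. So there is $\theta\in(0,1)$, independent of $\eps$, such that
\[
V(t+\sigma)\le\theta V(t)+z(t)^4\qquad\text{whenever }\sigma\ge\sup\rho .
\]
Fix $\sigma\in(0,1)$ and $\kappa$ with $\theta^{1/4}<\kappa<e^{-\sigma}$, and put $\mu:=1/(\kappa^4-\theta)>1$. Suppose that $0<z(t)\le\eps$ and $V(t)\le\mu z(t)^4$, as is true at $t=0$. For $0\le s\le\sigma$,
\[
|z(t+s)-e^{-s}z(t)|\le\int_t^{t+\sigma}|x_1|\le\sqrt{2\mu}\,z(t)^2 .
\]
For small $\eps$ it follows that $z\ge\kappa z(t)$ on $[t,t+\sigma]$ and $z(t+\sigma)\le z(t)$. Also $V(t+\sigma)\le\mu\kappa^4z(t)^4\le\mu z(t+\sigma)^4$. By induction, $z>0$ for all times.

\emph{Step 2: interior arcs are not optimal.} Up to the derivative of $z^2x_1x_2$, the cost equals
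\[
x_1^2+z^4-z^2x_2^2-2z(x_1-z)x_1x_2 .
\]
Suppose that $|u|\le1-2r$ on an interval, with $r>0$. Take a smooth $\chi\not\equiv0$ supported in its interior, with $|\chi|\le1$. Perturb $z$ by $\pm rN^{-3}\chi(t)\sin Nt$, and recover $x_1=z'+z$, $x_2$ and $u$ by differentiation. For large $N$ both perturbations are admissible and keep the end states. The mean of their costs differs from the original cost by
\[
-r^2N^{-2}\int z^2\chi^2\sin^2Nt\,dt+O(N^{-3})<0,
\]
which contradicts optimality.\hfill$\triangle$
\end{example}

\subsection{The singular linear quadratic regulator with bounded inputs}\label{sec:lq}

Consider $x'=Ax+Bu$ with cost $\ell=|Cx|^2$, where $U$ is compact and convex and $0\in\inte U$. Let $P(s):=C(sI-A)^{-1}B$. No hypothesis on orders or relative degrees is needed here.

\begin{prop}\label{prop:lq}
Let $(A,B)$ be controllable and $(C,A)$ observable, and suppose that
\begin{equation}\label{eq:rank}
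\operatorname{rank}\begin{pmatrix}A-i\omega I&B\\ C&0\end{pmatrix}=n+m\qquad\text{for all }\omega\in\R.
\end{equation}
Then Assumptions~\ref{as:diss} and~\ref{as:kelley} hold at the origin. In particular, the control constraint is inactive on $[\tau,T-\tau]$. The problem is exactly pattern preserving if and only if $\omega^{2n}\det\big(P(i\omega)^*P(i\omega)\big)$ is bounded as $\omega\to\infty$.
\end{prop}

\begin{proof}
\emph{Step 1: a coercive storage function.} Since $(C,A)$ is detectable, some $A-NC$ is Hurwitz. Its Lyapunov equation and the boundedness of $U$ give $\Pi>0$ and $\kappa>0$ with $(x^\top\Pi x)'\le-|x|^2+\kappa|Cx|^2+\kappa$. Choose $\mu$ so that $x^\top\Pi x\ge\mu$ implies $|x|^2\ge\kappa$. Then $S:=(x^\top\Pi x-\mu)_+/(4\kappa)$ is coercive, and $S'\le\frac14|Cx|^2$ along trajectories. Hence $D\ge\frac34\int|Cx|^2$.

\emph{Step 2: condition (c).} If it fails, there are trajectories on $[-k,k]$ with $\int|Cx_k|^2\to0$ and $|x_k(0)|>\eps$. By observability and the boundedness of $U$, they are uniformly bounded. A subsequence converges to a bounded trajectory on $\R$ with $Cx\equiv0$ and $x(0)\ne0$. The Fourier transform of $(x,u)$ is a distribution annihilated by the matrix in~\eqref{eq:rank}. That matrix has a smooth left inverse, so $(x,u)=0$, a contradiction.

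\emph{Step 3: the order.} The construction is part of Morse's canonical form~\cite{Morse}, and we include a proof. By~\eqref{eq:rank}, $B$ is injective. Consider all choices of a matrix $F$, a basis $b_1,\dots,b_m$ of $\im B$ and integers $q_i\ge1$ such that, with $A_F:=A+BF$,
\[
CA_F^jb_i=0\qquad(0\le j\le q_i-2).
\]
The choice $q_i=1$ is always possible. By~\eqref{eq:rank}, the columns $P_i(s):=C(sI-A_F)^{-1}b_i$ are independent over the rational functions. For $j<q_i$ we have $C(sI-A_F)^{-1}A_F^jb_i=s^jP_i(s)$. So the vectors $A_F^jb_i$ with $j<q_i$ are independent, and $|\bq|\le n$. Fix a choice with $|\bq|$ maximal.

We claim that the vectors $d_i:=CA_F^{q_i-1}b_i$ are independent. Otherwise, after relabeling, $\sum_ic_id_i=0$ with $c_1=1$ and with $q_1\ge q_i$ whenever $c_i\ne0$. For $0\le j<q_1$ let $e_j:=\sum_ic_iA_F^{j-q_1+q_i}b_i$, omitting the terms with negative exponent. Then $Ce_j=0$ for $j<q_1$, and $e_{j+1}-A_Fe_j\in\im B$ for $j<q_1-1$. Moreover $e_0,b_2,\dots,b_m$ is a basis of $\im B$. The $e_j$, together with the $A_F^jb_i$ for $i\ge2$ and $j<q_i$, are independent. So we can modify $F$, without changing it on the latter vectors, to obtain $A_Fe_j=e_{j+1}$ for $j<q_1-1$. Replacing $(b_1,q_1)$ by $(e_0,q_1+1)$ contradicts maximality.

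Use the feedback for which $x'=A_Fx+\sum_iw_ib_i$. Then $G_0=p\cdot A_Fx+|Cx|^2$ and $G_{ik}=p\cdot A_F^{q_i-k}b_i$. These functions $G_{ik}$ commute, and $R_{ij}=2\,d_i\cdot d_j$ is positive definite. This is Assumption~\ref{as:kelley}.

Finally, $P_i(s)=s^{-q_i}(d_i+O(1/s))$. The matrix with columns $P_i$ is $P(s)$ multiplied on the right by a matrix with an invertible limit at infinity. So $\omega^{2|\bq|}\det(P(i\omega)^*P(i\omega))$ has a finite positive limit, and the last assertion follows from Theorem~\ref{thm:main}.
\end{proof}

For instance, the system $x_1'=u_1$, $x_2'=x_1+x_3$, $x_3'=x_4$, $x_4'=u_2$ with cost $x_1^2+x_2^2$ has $\bq=(1,3)$. It is exactly pattern preserving for every compact convex $U$ with $0\in\inte U$.

\section{Conclusions}\label{sec:concl}

Under Assumptions~\ref{as:diss} and~\ref{as:kelley}, the middle part of every long optimal trajectory is one exact singular arc, whatever the number of inputs and their orders. The integer $n-|\bq|$ decides how much of the terminal cost is felt at the start. If it is zero, a finite horizon gives the infinite-horizon controls exactly. If it is positive, some terminal cost changes the initial part of the control, however long the horizon.

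We have not treated state constraints, discounted costs, or steady controls on the boundary of $U$. Example~\ref{ex:counter} shows that a condition such as intrinsic order is needed, but we do not claim that it is the weakest one. Characterizing the problems without an intrinsic order whose optimal controls still become singular remains open.

\begin{thebibliography}{99}

\bibitem{DF} M.~Della Rossa and L.~Freddi, ``Pattern-preserving optimal control problems with increasing time horizon,'' \emph{ESAIM: COCV}, vol.~31, p.~102, 2025.

\bibitem{DFA} M.~Della Rossa, L.~Freddi, and T.~Alves Lima, ``Pattern preservation in finite to infinite-horizon optimal control problems for dissipative systems,'' arXiv:2602.14944, 2026.

\bibitem{Willems} J.~C. Willems, ``Dissipative dynamical systems part I: General theory,'' \emph{Arch. Ration. Mech. Anal.}, vol.~45, 1972.

\bibitem{FKJB} T.~Faulwasser, M.~Korda, C.~N. Jones, and D.~Bonvin, ``On turnpike and dissipativity properties of continuous-time optimal control problems,'' \emph{Automatica}, vol.~81, 2017.

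\bibitem{TZ} E.~Tr\'elat and E.~Zuazua, ``The turnpike property in finite-dimensional nonlinear optimal control,'' \emph{J. Differential Equations}, vol.~258, 2015.

\bibitem{ATZ} V.~Askovic, E.~Tr\'elat, and H.~Zidani, ``Two-term large-time asymptotic expansion of the value function for dissipative nonlinear optimal control problems,'' arXiv:2312.09616, 2023.

\bibitem{TZs} E.~Tr\'elat and E.~Zuazua, ``Turnpike in optimal control and beyond: a survey,'' arXiv:2503.20342, 2025.

\bibitem{SS} M.~Spence and D.~Starrett, ``Most rapid approach paths in accumulation problems,'' \emph{Internat. Econom. Rev.}, vol.~16, 1975.

\bibitem{GSZ} M.~Gugat, M.~Schuster, and E.~Zuazua, ``The finite-time turnpike phenomenon for optimal control problems: stabilization by non-smooth tracking terms,'' in \emph{Stabilization of Distributed Parameter Systems: Design Methods and Applications}, Springer, 2021.

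\bibitem{FB} T.~Faulwasser and D.~Bonvin, ``Exact turnpike properties and economic NMPC,'' \emph{Eur. J. Control}, vol.~35, 2017.

\bibitem{BS} C.~B\`es and S.~P. Sethi, ``Concepts of forecast and decision horizons: applications to dynamic stochastic optimization problems,'' \emph{Math. Oper. Res.}, vol.~13, 1988.

\bibitem{KKM} H.~J. Kelley, R.~E. Kopp, and H.~G. Moyer, ``Singular extremals,'' in \emph{Topics in Optimization} (G.~Leitmann, ed.), Academic Press, 1967.

\bibitem{Goh} B.~S. Goh, ``Necessary conditions for singular extremals involving multiple control variables,'' \emph{SIAM J. Control}, vol.~4, 1966.

\bibitem{Lewis} R.~M. Lewis, ``Definitions of order and junction conditions in singular optimal control problems,'' \emph{SIAM J. Control Optim.}, vol.~18, 1980.

\bibitem{WJ} W.~M. Wonham and C.~D. Johnson, ``Optimal bang-bang control with quadratic performance index,'' \emph{J. Basic Engineering}, vol.~86, 1964.

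\bibitem{PS} L.~Poggiolini and G.~Stefani, ``Structural stability for bang-singular-bang extremals in the minimum time problem,'' \emph{SIAM J. Control Optim.}, vol.~51, 2013.

\bibitem{Fuller} A.~T. Fuller, ``Study of an optimum non-linear control system,'' \emph{J. Electronics and Control}, vol.~15, 1963.

\bibitem{ZB} M.~I. Zelikin and V.~F. Borisov, \emph{Theory of Chattering Control}. Birkh\"auser, 1994.

\bibitem{Lok} L.~V. Lokutsievskii, ``On an optimal flow in a class of nilpotent convex problems,'' \emph{Proc. Steklov Inst. Math.}, vol.~291, 2015.

\bibitem{ADS} S.~N. Antontsev, J.~I. D\'iaz, and S.~Shmarev, \emph{Energy Methods for Free Boundary Problems}. Birkh\"auser, 2002.

\bibitem{Bernis} F.~Bernis, ``Compactness of the support for some nonlinear elliptic problems of arbitrary order in dimension $N$,'' \emph{Comm. Partial Differential Equations}, vol.~9, 1984.

\bibitem{Widman} K.-O. Widman, ``H\"older continuity of solutions of elliptic systems,'' \emph{Manuscripta Math.}, vol.~5, 1971.

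\bibitem{Clarke} F.~Clarke, \emph{Functional Analysis, Calculus of Variations and Optimal Control}. Springer, 2013.

\bibitem{Morse} A.~S. Morse, ``Structural invariants of linear multivariable systems,'' \emph{SIAM J. Control}, vol.~11, 1973.

\end{thebibliography}

\appendix
\section{An interpolation inequality for chains of integrators}

Let $\zeta_1,\dots,\zeta_N$ be absolutely continuous on an interval $J$ of length $\lambda$, with $\zeta_k'=\zeta_{k+1}+r_k$ for $k<N$ and $\zeta_N'=r_N$. Write $\langle\cdot\rangle$ for the mean over $J$. Then
\begin{equation}\label{eq:chain}
\lambda^{k-1}\max_J|\zeta_k|\le C_N\Big(\langle|\zeta_1|\rangle+\sum_{j=1}^N\lambda^j\langle|r_j|\rangle\Big),\qquad 1\le k\le N.
\end{equation}
Indeed, by translation and the scaling $\zeta_k\mapsto\lambda^{k-1}\zeta_k(\lambda\,\cdot)$, we may take $J=[0,1]$. By variation of constants, $\zeta_k=Q^{(k-1)}+O(\sum_j\|r_j\|_{L^1})$ uniformly on $J$, for a polynomial $Q$ of degree less than $N$. All norms on such polynomials are equivalent, so
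\[
\max_J|Q^{(k-1)}|\le C\|Q\|_{L^1}\le C\Big(\|\zeta_1\|_{L^1}+\sum_j\|r_j\|_{L^1}\Big).
\]
This proves~\eqref{eq:chain}.

\end{document}
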